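\documentclass{amsproc}
\usepackage{amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\bnorm}[1]{\bigl\|\,#1\,\bigr\|}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}

\title{Stable phase retrieval and Naimark complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 42C15; Secondary 46B42, 46E30}
\keywords{Stable phase retrieval, Naimark complement, Kashin splitting, full spark}

\begin{abstract}
A finite real Parseval frame and its Naimark complement can both yield phase retrieval. In infinite dimensions we show that stability rules this out. If a closed subspace of an infinite dimensional real or complex space $L_2(\mu)$, with $\mu$ $\sigma$-finite, yields stable phase retrieval, then its orthogonal complement does not yield phase retrieval at all. So the Kashin--Krivine splitting of $L_2[0,1]$ has no analogue for stable phase retrieval, which answers a question of Freeman, Oikhberg, Pineau and Taylor. Examples over both fields show that the result is sharp. The space $L_2[0,1]$ is an orthogonal sum of three subspaces yielding stable phase retrieval. It is also a sum of two such subspaces which are within $\varepsilon$ of being orthogonal complements, and the best stability constant then has order $1/\varepsilon$. Without stability, two orthogonal summands are possible in $\ell_2$.
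\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one measures the moduli of the coefficients of a signal and wants the signal back, up to a unimodular constant \cite{BCE}. A Parseval frame of $M$ vectors can be identified with a subspace of $\ell_2(M)$, and its Naimark complement is then the orthogonal complement of that subspace. Bahmanpour, Cahill, Casazza, Jasper and Woodland \cite{BCCJW} asked when a frame and its Naimark complement both yield phase retrieval. For frames in $\mathbb{R}^N$ they found that this forces $2N-1\le M\le 2N+1$, and that in this range full spark is sufficient. Their obstruction is a count of dimensions, and it says nothing when both subspaces are infinite dimensional.

In infinite dimensions one must also ask whether recovery is stable. It never is for frames \cite{CCD} or continuous frames \cite{AG}, but many infinite dimensional subspaces of $L_2[0,1]$ do yield stable phase retrieval \cite{CDFF,CPT,FOPT,ADRT}. Over the reals these are exactly the subspaces with no almost disjoint \emph{pairs} of unit vectors \cite{FOPT}. By a theorem of Kashin \cite{Ka} and Krivine \cite{Kr}, there is a splitting $L_2[0,1]=E\oplus E^\perp$ in which neither summand contains an almost disjoint \emph{sequence} of unit vectors. Freeman, Oikhberg, Pineau and Taylor left open whether both summands can yield stable phase retrieval \cite[Section 1.2 and Theorem 2.1(v)]{FOPT}. This is the Naimark complement question in infinite dimensions, and we know of no earlier answer to it.

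We show that the answer is no, even if stability is required of only one summand. Let $\mu$ be $\sigma$-finite and let $L_2(\mu)$, real or complex, be infinite dimensional. If a closed subspace $E$ yields stable phase retrieval, then $E^\perp$ contains two infinite dimensional subspaces with disjoint supports, and so does every closed subspace near $E^\perp$ (Theorem \ref{main}). The count of dimensions is replaced by a partition theorem: when $E$ is infinite dimensional, there are two disjoint sets, each of which controls the norm on $E$, with room left over.

We then give examples, over both fields, which show how little can be improved. If stability is dropped, a Parseval frame indexed by $\mathbb{N}$ and its Naimark complement can both yield phase retrieval (Proposition \ref{baire}). In $L_2[0,1]$, three orthogonal summands can all yield stable phase retrieval (Theorem \ref{three}). So can two summands that are within $\varepsilon$ of being orthogonal complements, and the optimal constant has order $1/\varepsilon$ (Theorem \ref{almost}). Finally, we build a continuous version of a pair of full spark Naimark complements (Theorem \ref{spark}). It gives an orthogonal splitting of $L_2[0,1]$ with no almost disjoint pairs on one side and no almost disjoint triples on the other.

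\section{Preliminaries}

Scalars are real or complex unless we say otherwise, and subspaces are closed. We fix a $\sigma$-finite measure space $(\Omega,\mu)$, and all subsets of $\Omega$ are measurable. We write $L_2(A)$ for the functions in $L_2(\mu)$ which vanish off $A$, and $P_E$ for the orthogonal projection onto $E$. The pointwise minimum of $|x|$ and $|y|$ is $|x|\wedge|y|$.

\begin{definition}
A subspace $E$ of $L_2(\mu)$ yields \textbf{phase retrieval} if $x,y\in E$ and $|x|=|y|$ imply $x=cy$ for some scalar with $|c|=1$. For $C\ge1$, it yields \textbf{$C$-stable phase retrieval} if
\[
\min_{|c|=1}\norm{x-cy}\le C\bnorm{|x|-|y|}\qquad\text{for all }x,y\in E.
\]
It yields \textbf{stable phase retrieval} if this holds for some $C$.
\end{definition}

When $\mu$ is counting measure, $\{P_Ee_i\}$ is a Parseval frame for $E$, and the frame coefficients of $x\in E$ are its coordinates. The definition then agrees with the usual one for frames, and $E^\perp$ corresponds to the \textbf{Naimark complement} $\{(I-P_E)e_i\}$. In this language, Propositions 3.7 and 3.9 of \cite{BCCJW} read as follows. Recall that a frame in dimension $N$ is \textbf{full spark} if any $N$ of its vectors form a basis.

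\begin{theorem}\cite{BCCJW}\label{window}
Let $E$ be an $N$-dimensional subspace of $\mathbb{R}^M$. If $E$ and $E^\perp$ yield phase retrieval, then $2N-1\le M\le 2N+1$. The converse holds when $\{P_Ee_i\}_{i=1}^M$ is full spark.
\end{theorem}

Two functions are \textbf{disjoint} if $|x|\wedge|y|=0$. In that case $|x+y|=|x-y|$, so a subspace containing two nonzero disjoint functions fails phase retrieval. The next quantity measures how far a subspace is from this failure.

\begin{definition}
The \textbf{overlap} of a nonzero subspace $E$ is
\[
\omega(E)=\inf\bigl\{\bnorm{|x|\wedge|y|}: x,y\in E,\ \norm{x}=\norm{y}=1\bigr\}.
\]
\end{definition}

\begin{theorem}\cite[Theorem 3.4]{FOPT}\label{pairs}
Let $E$ be a nonzero subspace of $L_2(\mu)$.
\begin{enumerate}
\item If $E$ yields $C$-stable phase retrieval, then $\omega(E)\ge 1/C$.
\item If the scalars are real and $\omega(E)>0$, then $E$ yields stable phase retrieval.
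\end{enumerate}
\end{theorem}

This is stated in \cite{FOPT} for real scalars, so we check (1) over both fields. Given unit vectors $x,y\in E$, multiply $y$ by a unimodular scalar to make $\langle x,y\rangle$ real. Then $x+y\perp x-y$, so $\norm{(x+y)-c(x-y)}=2$ whenever $|c|=1$. Since $\bigl||x+y|-|x-y|\bigr|\le 2(|x|\wedge|y|)$, we get (1).

For our examples we need to know that stability can be tested on orthogonal pairs. This is due to \cite{FOPT} and, with no loss in the constant, to \cite{AAFG}. We include the short proof.

\begin{lemma}\label{orth}
If $\norm{x-y}\le C\bnorm{|x|-|y|}$ for all orthogonal $x,y\in E$, then $E$ yields $C$-stable phase retrieval.
\end{lemma}

\begin{proof}
Let $x,y\in E$. We may assume $\langle x,y\rangle\ge0$ and $x\ne y$. Put $u=(x+y)/2$ and $v=(x-y)/2$. Then $\langle u,v\rangle$ is real and $r=\norm{v}/\norm{u}$ lies in $(0,1]$. Hence $x'=ru+v$ and $y'=ru-v$ are orthogonal, and $x'-y'=x-y$. Wherever $u$ and $v$ are not both zero,
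\[
\bigl||x'|-|y'|\bigr|=\frac{4|\operatorname{Re}u\bar v|}{|u+v/r|+|u-v/r|}
\le\frac{4|\operatorname{Re}u\bar v|}{|u+v|+|u-v|}=\bigl||x|-|y|\bigr|,
\]
because $s\mapsto|u+sv|+|u-sv|$ is even and convex. Now apply the hypothesis to $x'$ and $y'$.
\end{proof}

\section{Stable phase retrieval and orthogonal complements}

Here is our main result. Note that $\norm{P_E+P_F-I}=\norm{P_F-P_{E^\perp}}$ is the usual distance from $F$ to $E^\perp$.

\begin{theorem}\label{main}
Assume $L_2(\mu)$ is infinite dimensional. Let $E\neq\{0\}$ and $F$ be subspaces with
\[
\norm{P_E+P_F-I}<\frac{\omega(E)}{\sqrt2}.
\]
Then there are disjoint sets $\Omega_1,\Omega_2$ such that $F\cap L_2(\Omega_1)$ and $F\cap L_2(\Omega_2)$ are both infinite dimensional. In particular, if $E$ yields stable phase retrieval, then $E^\perp$ fails phase retrieval.
\end{theorem}

The proof works with the lower frame bounds of subsets of $\Omega$.

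\begin{definition}
For a nonzero subspace $E$ and a set $A\subseteq\Omega$, let
\[
\sigma(A)=\sigma_E(A)=\inf\{\norm{\one_Ax}^2: x\in E,\ \norm{x}=1\}.
\]
We call $A$ \textbf{large} if $L_2(A)$ is infinite dimensional.
\end{definition}

A set is large exactly when it contains infinitely many disjoint sets of positive measure. So a large set contains infinitely many disjoint large sets. It also contains a decreasing sequence of large sets with empty intersection.

Part (1) of the next lemma is the strong complement property of \cite{BCMN,BW}; see also \cite{AG}.

\begin{lemma}\label{sigma}
Let $E$ be a nonzero subspace of $L_2(\mu)$.
\begin{enumerate}
\item $\max\{\sigma(A),\sigma(A^c)\}\ge\omega(E)^2/2$ for every $A$.
\item If $A_1\supseteq A_2\supseteq\cdots$, then $\sigma(A_m)$ decreases to $\sigma(\bigcap_mA_m)$.
\item If $D_1,\dots,D_n$ are disjoint, then $\sigma(A)\ge\min_j\sigma(A\cup D_j)-1/n$ for every $A$.
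\item If $E$ is infinite dimensional and $\sigma(A)>0$, then $A$ is large.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For unit vectors $x,y\in E$ we have
\[
\omega(E)^2\le\bnorm{|x|\wedge|y|}^2\le\norm{\one_Ax}^2+\norm{\one_{A^c}y}^2.
\]

(2) For each $x$, the numbers $\norm{\one_{A_m}x}^2$ decrease to $\norm{\one_{\bigcap A_m}x}^2$. Interchange the infima over $m$ and $x$.

(3) For each unit vector $x\in E$ there is a $j$ with $\norm{\one_{D_j}x}^2\le1/n$. For this $j$ we have $\norm{\one_Ax}^2\ge\sigma(A\cup D_j)-1/n$.

(4) The map $x\mapsto\one_Ax$ is injective from $E$ into $L_2(A)$.
\end{proof}

Part (1) says that \emph{one} side of \emph{every} partition controls the norm on $E$. We now deduce that, for a suitable partition, both sides do so even after a large set has been discarded.

\begin{theorem}\label{partition}
Let $E$ be an infinite dimensional subspace of $L_2(\mu)$, and let $0<b<a$. Assume that
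\begin{equation}\label{scp}
\max\{\sigma(A),\sigma(A^c)\}\ge a\qquad\text{for every }A\subseteq\Omega.
\end{equation}
Then $\Omega$ has a partition into sets $A_1,A_2,R$ such that $\sigma(A_1)\ge b$, $\sigma(A_2)\ge b$ and $R$ is large.
\end{theorem}

\begin{proof}
Call a set $A$ \emph{good} if $\sigma(A)\ge a$. By \eqref{scp}, the complement of a set which is not good is good. By Lemma \ref{sigma}, good sets are large, and the intersection of a decreasing sequence of good sets is good.

\smallskip
\emph{Claim 1:} There is a good set $A$ such that $A\setminus B$ is not good for any $B\subseteq A$ of positive measure.

\emph{Proof of Claim 1:} Let $\nu$ be a finite measure with the same null sets as $\mu$. Start with the good set $X_0=\Omega$. For $m\ge1$ choose a good set $X_m\subseteq X_{m-1}$ with
\[
\nu(X_m)\le\inf\{\nu(X):X\subseteq X_{m-1}\text{ is good}\}+1/m.
\]
Then $A=\bigcap_mX_m$ is good. If $X\subseteq A$ is good, then $\nu(A)\le\nu(X_m)\le\nu(X)+1/m$ for all $m$, so $A\setminus X$ is null. This proves Claim 1.

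\smallskip
Since $A$ is large, we can fix large sets $B_1\supseteq B_2\supseteq\cdots$ inside $A$ with empty intersection.

\smallskip
\emph{Claim 2:} $A^c$ is good.

\emph{Proof of Claim 2:} No set $A\setminus B_m$ is good, so every set $A^c\cup B_m$ is good. These sets decrease to $A^c$, which proves Claim 2.

\smallskip
Choose $n$ with $1/n\le a-b$. By Claim 2, $A^c$ contains disjoint large sets $D_1,\dots,D_n$. If $A^c\setminus D_j$ is good for some $j$, we finish by taking $A_1=A$, $A_2=A^c\setminus D_j$ and $R=D_j$.

So assume that none of the sets $A^c\setminus D_j$ is good. By Lemma \ref{sigma}(2) there is a single $m$ such that none of the $n$ sets $(A^c\setminus D_j)\cup B_m$ is good. Their complements
\[
(A\setminus B_m)\cup D_j,\qquad j=1,\dots,n,
\]
are therefore all good. Lemma \ref{sigma}(3) gives $\sigma(A\setminus B_m)\ge a-1/n\ge b$. We finish by taking $A_1=A\setminus B_m$, $A_2=A^c$ and $R=B_m$.
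\end{proof}

For finite Parseval frames, a subset spans exactly when the remaining vectors of the Naimark complement are independent \cite{BCPS}. We need one direction of this duality, in a form which tolerates perturbations.

\begin{lemma}\label{extend}
Let $E\ne\{0\}$ and $F$ be subspaces with $\norm{P_E+P_F-I}<\sqrt{\sigma_E(A)}$. Then every $h\in L_2(A^c)$ equals $\one_{A^c}y$ for some $y\in F$.
\end{lemma}

\begin{proof}
Write $s=\sqrt{\sigma_E(A)}$ and $\varepsilon=\norm{P_E+P_F-I}$. The restriction map $E\to L_2(A^c)$ has norm at most $\sqrt{1-s^2}$, and its adjoint is $w\mapsto P_Ew$. So for $w\in L_2(A^c)$ we have $\norm{(I-P_E)w}\ge s\norm{w}$, and hence $\norm{P_Fw}\ge(s-\varepsilon)\norm{w}$. Thus $P_F:L_2(A^c)\to F$ is bounded below. Its adjoint, the restriction map $F\to L_2(A^c)$, is therefore onto.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\varepsilon=\norm{P_E+P_F-I}$, and note that $\varepsilon<1$. Suppose first that $E$ is finite dimensional. Since $\norm{P_E-P_{F^\perp}}<1$, the map $P_E$ is injective on $F^\perp$. So $F$ has finite codimension, and any two disjoint large sets will do.

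Now let $E$ be infinite dimensional. Put $a=\omega(E)^2/2$ and choose $b$ with $\varepsilon^2<b<a$. By Lemma \ref{sigma}(1), Theorem \ref{partition} applies and gives sets $A_1,A_2,R$. Choose disjoint large sets $R_1,R_2\subseteq R$, and put $\Omega_i=A_i\cup R_i$. By Lemma \ref{extend}, each $h\in L_2(R_i)$ agrees on $A_i^c$ with some $y\in F$, and this $y$ vanishes off $\Omega_i$. So restriction maps $F\cap L_2(\Omega_i)$ onto the infinite dimensional space $L_2(R_i)$.

The last assertion is the case $F=E^\perp$, combined with Theorem \ref{pairs}(1).
\end{proof}

The partition argument did not use the inner product, so it also applies in $L_p$. Stable phase retrieval is defined there by the same inequality, in the $L_p$ norm.

\begin{proposition}
Let $1\le p<\infty$ and $1/p+1/q=1$, and assume $L_p(\mu)$ is infinite dimensional. If a subspace $E$ of $L_p(\mu)$ yields stable phase retrieval, then its annihilator in $L_q(\mu)$ contains two nonzero disjoint functions.
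\end{proposition}

\begin{proof}
We may assume that $E$ is infinite dimensional, since otherwise the annihilator has finite codimension. Define $\sigma(A)$ using $\norm{\one_Ax}_p^p$ and the unit sphere of $E$. Parts (2)--(4) of Lemma \ref{sigma} hold with the same proofs.

Let $C$ be a stability constant and put $\eta=1/(10C)$. We check \eqref{scp} with $a=\eta^p$. If it fails for $A$, there are unit vectors $x,y\in E$ with $\norm{\one_Ax}_p<\eta$ and $\norm{\one_{A^c}y}_p<\eta$. Then $\bnorm{|x+y|-|x-y|}_p\le4\eta$. For $|c|=1$, one of the numbers $|1-c|,|1+c|$ is at least $\sqrt2$ and the other is at most $\sqrt2$. Restricting to $A^c$ or to $A$ accordingly, we get
\[
\norm{(x+y)-c(x-y)}_p=\norm{(1-c)x+(1+c)y}_p\ge\sqrt2(1-2\eta)>1>4C\eta,
\]
a contradiction.

The proof of Theorem \ref{partition} now gives a partition $A_1,A_2,R$ with $\sigma(A_i)>0$ and $R$ large. Take nonzero disjoint $h_1,h_2\in L_q(R)$. The functional $\one_{A_i}x\mapsto-\int xh_i\,d\mu$ is well defined and bounded on $\one_{A_i}E$. By the Hahn--Banach theorem it is given by some $g_i\in L_q(A_i)$. Then $g_1+h_1$ and $g_2+h_2$ are nonzero, are disjoint and annihilate $E$.
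\end{proof}

Stability cannot be removed from Theorem \ref{main}. Over the reals this can be read off from known results. The real sequences in $\ell_2(\mathbb{Z})$ whose Fourier transform is supported in $[-\pi/2,\pi/2]$ yield phase retrieval \cite{Th,CCD}, and multiplication by $(-1)^n$ maps this subspace onto its orthogonal complement. A category argument covers both fields.

\begin{proposition}\label{baire}
There is an orthogonal projection $P$ on real or complex $\ell_2$ such that the Parseval frame $\{Pe_i\}_{i=1}^\infty$ and its Naimark complement $\{(I-P)e_i\}_{i=1}^\infty$ both yield phase retrieval.
\end{proposition}

\begin{proof}
The orthogonal projections form a complete metric space under $d(P,Q)=\sum_i2^{-i}\norm{(P-Q)e_i}$, and convergence in this metric is strong convergence. Let $\mathcal{G}$ be the set of projections whose range yields phase retrieval. Since $P\mapsto I-P$ is an isometry, by Baire's theorem it is enough to show that $\mathcal{G}$ is a dense $G_\delta$.

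Let $\mathcal{C}_{i,j,n}$ be the set of $P$ whose range contains vectors $x,y$ of norm at most one with $|x|=|y|$ and $|x_iy_j-x_jy_i|\ge1/n$. The union of these sets is the complement of $\mathcal{G}$. Suppose $P_m\in\mathcal{C}_{i,j,n}$ and $P_m\to P$. Along a subsequence, the corresponding vectors converge weakly to some $x,y$. These limits lie in the range of $P$, because $P_m\to P$ strongly. They satisfy the same conditions, because their coordinates are limits of coordinates. So each $\mathcal{C}_{i,j,n}$ is closed.

Every projection is a limit of projections onto finite dimensional subspaces $E_0$ consisting of finitely supported vectors. Suppose $E_0$ is supported in $\{1,\dots,m\}$, and take a finite frame $\{\psi_i\}$ for $E_0$ which yields phase retrieval \cite{BCE}. For $t>0$ the subspace
\[
E_t=\Bigl\{x+t\sum_i\langle x,\psi_i\rangle e_{m+i}:x\in E_0\Bigr\}
\]
yields phase retrieval, and $P_{E_t}\to P_{E_0}$ as $t\to0$. So $\mathcal{G}$ is dense.
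\end{proof}

\section{Three summands and almost orthogonal summands}

Next we show that the obstruction in Theorem \ref{main} disappears if we allow a third summand or a small error in orthogonality. Two ingredients are known. Attaching a random part to each vector of an orthonormal basis is the idea of \cite{CDFF}. Gaussian subspaces, and small perturbations of them, yield stable phase retrieval \cite[Sections 4.3 and 4.4]{FOPT}. What has to be arranged here is that the subspaces fill out $L_2[0,1]$.

Put $\kappa=\sqrt{1-\pi/4}=0.463\ldots$

\begin{lemma}\label{gauss}
Let $H$ be a separable Hilbert space and let $J\subseteq[0,1]$ be an interval of positive length. There is a linear isometry $V:H\to L_2(J)$ such that
\[
\bnorm{|Vf|-|Vg|}\ge\kappa\norm{f-g}\qquad\text{for all orthogonal }f,g\in H.
\]
\end{lemma}

\begin{proof}
By rescaling we may take $J=[0,1]$. Let $V$ send an orthonormal basis to independent standard Gaussian variables, real or complex according to the field. The mean $m$ of the modulus of such a variable satisfies $m^2=2/\pi$ or $m^2=\pi/4$, respectively. If $f\perp g$, then $Vf$ and $Vg$ are independent, so
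\[
\bnorm{|Vf|-|Vg|}^2=\norm{f}^2+\norm{g}^2-2m^2\norm{f}\norm{g}\ge(1-m^2)\norm{f-g}^2.\qedhere
\]
\end{proof}

\begin{theorem}\label{three}
Let $k$ be a positive integer. Over either field, the following are equivalent:
\begin{enumerate}
\item $L_2[0,1]$ is an orthogonal sum of $k$ subspaces, each yielding stable phase retrieval.
\item $L_2[0,1]$ is an orthogonal sum of $k$ infinite dimensional subspaces, each yielding $53$-stable phase retrieval.
\item $k\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(2)\Rightarrow(1)$ is immediate, and $(1)\Rightarrow(3)$ follows from Theorem \ref{main} and the fact that $L_2[0,1]$ itself fails phase retrieval.

$(3)\Rightarrow(2)$ Divide $[0,1]$ into $k$ equal intervals $J_j$, with $j$ read modulo $k$. Let $V$ be the isometry of $L_2[0,1]$ which maps each $L_2(J_j)$ into $L_2(J_{j+1})$ as in Lemma \ref{gauss}. Then $V^*$ maps $L_2(J_j)$ into $L_2(J_{j-1})$. The operator $X=V-V^*$ is skew-adjoint and $\norm{X}\le2$. So $W=e^{tX}$ is unitary for $t>0$, and
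\[
W=I+tV-tV^*+Q,\qquad\text{where}\quad \norm{Q}=\Bigl\|\int_0^t(t-s)X^2e^{sX}\,ds\Bigr\|\le2t^2.
\]
Since $W$ is unitary, $L_2[0,1]$ is the orthogonal sum of the subspaces $E_j=WL_2(J_j)$.

As $k\ge3$, the intervals $J_{j-1},J_j,J_{j+1}$ are distinct. So for $f\in L_2(J_j)$, the function $Wf$ equals $tVf+Qf$ on $J_{j+1}$. For orthogonal $f,g\in L_2(J_j)$ it follows that
\begin{align*}
\bnorm{|Wf|-|Wg|}&\ge t\bnorm{|Vf|-|Vg|}-2t^2(\norm{f}+\norm{g})\\
&\ge(t\kappa-2\sqrt2\,t^2)\norm{Wf-Wg}.
\end{align*}
With $t=\kappa/(4\sqrt2)$, the constant is $\kappa^2/(8\sqrt2)>1/53$. Lemma \ref{orth} completes the proof.
\end{proof}

\begin{remark}
The complex case has no finite dimensional counterpart. A frame yielding phase retrieval in $\mathbb{C}^N$ has at least $4N-O(\log N)$ vectors \cite{HMW}. So for large $M$, the space $\mathbb{C}^M$ is not a sum of three subspaces yielding phase retrieval.
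\end{remark}

For $k=2$ the terms $tVf$ and $-tV^*f$ lie on the same interval, and the estimate breaks down. Dropping the second term restores stability at the cost of orthogonality. The next result determines that cost up to a constant factor. Observe that $\norm{P_E+P_F-I}<1$ makes the whole space the direct sum of $E$ and $F$.

\begin{theorem}\label{almost}
For $0<\varepsilon<1$, let $C(\varepsilon)$ be the infimum of all $C$ for which there are subspaces $E,F$ of $L_2[0,1]$, both yielding $C$-stable phase retrieval, with $\norm{P_E+P_F-I}\le\varepsilon$. Over either field,
\[
\frac{1}{\sqrt2\,\varepsilon}\le C(\varepsilon)\le\frac5\varepsilon.
\]
\end{theorem}

\begin{proof}
In any such pair $E\ne\{0\}$, since otherwise $F=L_2[0,1]$. So the lower bound follows from Theorems \ref{main} and \ref{pairs}(1).

For the upper bound, take $J_0,J_1$ and $V$ as in the last proof with $k=2$. Put $t=\varepsilon/2$, $r=\sqrt{1-t^2}$ and
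\[
E_j=\{rf+tVf:f\in L_2(J_j)\},\qquad j=0,1.
\]
The map $f\mapsto rf+tVf$ is an isometry on $L_2(J_j)$, and $rf+tVf=tVf$ on $J_{j+1}$. By Lemmas \ref{gauss} and \ref{orth}, $E_j$ yields stable phase retrieval with constant $1/(t\kappa)<5/\varepsilon$.

The operator $P_{E_j}-P_{L_2(J_j)}$ vanishes on the orthogonal complement of $L_2(J_j)\oplus VL_2(J_j)$. When these two summands are identified by $V$, it acts on their sum as the matrix
\[
\begin{pmatrix}-t^2&rt\\ rt&t^2\end{pmatrix},
\]
whose eigenvalues are $\pm t$. Adding over $j=0,1$ gives $\norm{P_{E_0}+P_{E_1}-I}\le2t=\varepsilon$.
\end{proof}

\section{Full spark, disjoint pairs and disjoint triples}

Theorem \ref{main} produces two disjoint functions in $E^\perp$, and one may hope for more. To see that there need not be three, we look for a continuous version of the full spark frames in Theorem \ref{window}. For a full spark frame, a nonzero vector of $E$ vanishes on less than the proportion $\theta=N/M$ of the coordinates. Since full spark passes to Naimark complements \cite[Proposition 3.6]{BCCJW}, the corresponding proportion for $E^\perp$ is $1-\theta$.

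The next theorem attains these proportions in $L_2[0,1]$, with uniform bounds of the kind required of erasure-robust frames \cite{FM}. It sharpens the Kashin--Krivine splitting \cite{Ka,Kr}, which amounts to the same statement with some positive constant in place of $1-\theta-\eta$ and $\theta-\eta$. Pairing a span of independent variables with its orthogonal complement is a familiar way to obtain that splitting. To get the exact proportions, we arrange the pairing along a Brownian filtration.

\begin{theorem}\label{spark}
Let $0<\theta<1$ and let $\mu$ be Lebesgue measure on $[0,1]$. Over either field there is a subspace $E$ of $L_2[0,1]$ with the following property. For every $\eta>0$ there is a $\delta>0$ such that
\[
\mu\{|x|>\delta\}\ge1-\theta-\eta\qquad\text{and}\qquad\mu\{|y|>\delta\}\ge\theta-\eta
\]
for all unit vectors $x\in E$ and $y\in E^\perp$.
\end{theorem}

\begin{proof}
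As a measure space, $[0,1]$ is isomorphic to Wiener space. So we may assume that its $\sigma$-algebra is generated by a real Brownian motion $(B_t)_{t\ge0}$. Let $(\mathcal{F}_t)$ be the natural filtration, $\mathbb{E}_t$ the conditional expectation given $\mathcal{F}_t$, and $H_n=L_2(\mathcal{F}_n)$. Put $S_1=H_1$, and for $n\ge2$ put
\[
G_n=\Bigl\{\int_{n-1}^nh\,dB:h\in L_2[n-1,n]\Bigr\},\qquad S_n=H_n\ominus(H_{n-1}\oplus G_n).
\]
Here $h$ is a deterministic function with values in the scalar field. All these spaces are separable and infinite dimensional, since $S_n$ contains the Hermite polynomials of degree at least two in $B_n-B_{n-1}$. The space $L_2$ is the orthogonal sum of $S=\bigoplus_{n\ge1}S_n$ and $G=\bigoplus_{n\ge2}G_n$. Choose a unitary $U:S\to G$ with $US_n=G_{n+1}$ for all $n$, and set
\[
E=\{\sqrt\theta\,f+\sqrt{1-\theta}\,Uf:f\in S\}.
\]
Then $E^\perp=\{\sqrt{1-\theta}\,f-\sqrt\theta\,Uf:f\in S\}$. This has the same form as $E$, with $1-\theta$ and $-U$ in place of $\theta$ and $U$. So it suffices to treat a unit vector $x=\sqrt\theta f+\sqrt{1-\theta}\,Uf$ in $E$.

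\smallskip
\emph{Claim:} For each $0<s<1$ there are a time $t$ and a mean zero function $\gamma$, independent of $\mathcal{F}_t$, such that
\[
\norm{\gamma}=1,\qquad\norm{\gamma}_4^4\le3,\qquad\langle x,\gamma\rangle=s\sqrt{1-\theta},\qquad\norm{x-\mathbb{E}_tx}\le s.
\]

\emph{Proof of Claim:} Write $Uf=\int_1^\infty h\,dB$, where $\int_1^\infty|h|^2=1$. Choose $t>1$ with $\int_t^\infty|h|^2=s^2$, and put $\gamma=s^{-1}\int_t^\infty h\,dB$. This is a unit vector in $G$ which is independent of $\mathcal{F}_t$. Its real and imaginary parts are centered Gaussian variables, which gives $\norm{\gamma}_4^4\le3$. Since $f\perp G$, we have $\langle x,\gamma\rangle=s\sqrt{1-\theta}$.

Write $f=\sum_mf_m$ with $f_m\in S_m$, and let $n$ be the integer with $n-1\le t<n$. The terms with $m<n$ are $\mathcal{F}_t$-measurable, so
\[
\norm{f-\mathbb{E}_tf}^2\le\sum_{m\ge n}\norm{f_m}^2=\sum_{m\ge n}\norm{Uf_m}^2=\int_n^\infty|h|^2\le s^2.
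\]
Finally, $x-\mathbb{E}_tx=\sqrt\theta\,(f-\mathbb{E}_tf)+s\sqrt{1-\theta}\,\gamma$, and these two terms are orthogonal. This proves the Claim.

\smallskip
Fix an integer $K\ge2$ with $16/\sqrt K\le\eta$. Put $s_j=(2K^2)^{-j}$ and $\delta=s_{K^4}/K$. The intervals $(s_j/K,\,2Ks_j]$, $j=1,\dots,K^4$, are disjoint. So for one of these values $s=s_j$, the set
\[
R=\{s/K<|x|\le2Ks\}
\]
has measure at most $K^{-4}$. Apply the Claim with this $s$. Put $\xi=x-\mathbb{E}_tx$, $p=\mu\{|x|>\delta\}$, and
\[
A=\{|\mathbb{E}_tx|>Ks\},\qquad Z=\{|x|\le s/K\},\qquad D=A^c\cap\{|x|>2Ks\}.
\]
Then $A^c\subseteq Z\cup R\cup D$. We estimate $\langle x,\gamma\rangle$ on each of these sets.

Since $A\in\mathcal{F}_t$, and $\gamma$ has mean zero and is independent of $\mathcal{F}_t$,
\[
\Bigl|\int_Ax\bar\gamma\Bigr|=\Bigl|\int_A\xi\bar\gamma\Bigr|\le\norm{\xi}\,\norm{\one_A\gamma}\le s\sqrt{\mu(A)}.
\]
On $A\cap Z$ we have $|\xi|\ge Ks/2$, so $\mu(A\cap Z)\le4/K^2$. Also $\mu(Z^c)\le p$, because $s/K\ge\delta$. Hence $\sqrt{\mu(A)}\le\sqrt p+2/K$. Next,
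\[
\int_Z|x\gamma|\le\frac sK\qquad\text{and}\qquad\int_R|x\gamma|\le2Ks\sqrt{\mu(R)}\le\frac{2s}K.
\]
On $D$ we have $|\xi|\ge|x|/2>Ks$. So $\mu(D)\le K^{-2}$, and H\"older's inequality gives
\[
\int_D|x\gamma|\le2\norm{\xi}\,\norm{\gamma}_4\,\mu(D)^{1/4}\le\frac{3s}{\sqrt K}.
\]
Adding these estimates and dividing by $s$, we obtain
\[
\sqrt{1-\theta}\le\sqrt p+\frac5K+\frac3{\sqrt K}\le\sqrt p+\frac8{\sqrt K}.
\]
Since $\sqrt{1-\theta}+\sqrt p\le2$, it follows that $1-\theta-p\le16/\sqrt K\le\eta$.
\end{proof}

\begin{remark}
The two proportions cannot add up to more than one. Indeed, suppose a nonzero subspace $E$ satisfies the first estimate for every $\eta$. Then $\sigma_E(A)>0$ whenever $\mu(A)>\theta$. By Lemma \ref{extend}, applied to a slightly smaller set, every set of measure greater than $\theta$ supports a nonzero function in $E^\perp$.
\end{remark}

We can now see that the two disjoint sets of Theorem \ref{main} cannot be increased to three, even approximately.

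\begin{corollary}\label{triples}
Over either field there are a subspace $E$ of $L_2[0,1]$ and an $\varepsilon>0$ such that:
\begin{enumerate}
\item $\omega(E)\ge\varepsilon$. In the real case, $E$ therefore yields stable phase retrieval.
\item For any three unit vectors $y_1,y_2,y_3\in E^\perp$ there are $i\ne j$ with $\bnorm{|y_i|\wedge|y_j|}\ge\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{spark} with $\theta=2/5$ and $\eta=1/30$, and put $\varepsilon=\delta/\sqrt{30}$. For two unit vectors in $E$, the sets where their moduli exceed $\delta$ have measure at least $17/30$. These sets meet in measure at least $4/30$, so (1) holds, with Theorem \ref{pairs}(2) giving its second sentence. For three unit vectors in $E^\perp$, the corresponding sets have measure at least $11/30$. The measures of their three pairwise intersections add up to at least $3/30$. One of them is at least $1/30$, which gives (2).
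\end{proof}

Over the complex numbers, positive overlap is weaker than stable phase retrieval. So Corollary \ref{triples} leaves the following question open.

\begin{problem}
If a subspace of complex $L_2[0,1]$ yields stable phase retrieval, must its orthogonal complement contain three nonzero pairwise disjoint functions?
\end{problem}

\begin{thebibliography}{BCCJW}

\bibitem[ADRT]{ADRT} P. Abdalla, J. de Dios Pont, J. P. G. Ramos and M. A. Taylor, \emph{Stable phase retrieval for spans of independent random variables}, arXiv:2607.06693.

\bibitem[AG]{AG} R. Alaifari and P. Grohs, \emph{Phase retrieval in the general setting of continuous frames for Banach spaces}, SIAM J. Math. Anal. \textbf{49} (2017), 1895--1911.

\bibitem[AAFG]{AAFG} W. Alharbi, S. Alshabhi, D. Freeman and D. Ghoreishi, \emph{Locality and stability for phase retrieval}, Sampl. Theory Signal Process. Data Anal. \textbf{22} (2024).

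\bibitem[BCCJW]{BCCJW} S. Bahmanpour, J. Cahill, P. G. Casazza, J. Jasper and L. M. Woodland, \emph{Phase retrieval and norm retrieval}, arXiv:1409.8266.

\bibitem[BCE]{BCE} R. Balan, P. G. Casazza and D. Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. \textbf{20} (2006), 345--356.

\bibitem[BW]{BW} R. Balan and Y. Wang, \emph{Invertibility and robustness of phaseless reconstruction}, Appl. Comput. Harmon. Anal. \textbf{38} (2015), 469--488.

\bibitem[BCMN]{BCMN} A. S. Bandeira, J. Cahill, D. G. Mixon and A. A. Nelson, \emph{Saving phase: injectivity and stability for phase retrieval}, Appl. Comput. Harmon. Anal. \textbf{37} (2014), 106--125.

\bibitem[BCPS]{BCPS} B. G. Bodmann, P. G. Casazza, V. I. Paulsen and D. Speegle, \emph{Spanning and independence properties of frame partitions}, Proc. Amer. Math. Soc. \textbf{140} (2012), 2193--2207.

\bibitem[CCD]{CCD} J. Cahill, P. G. Casazza and I. Daubechies, \emph{Phase retrieval in infinite-dimensional Hilbert spaces}, Trans. Amer. Math. Soc. Ser. B \textbf{3} (2016), 63--76.

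\bibitem[CDFF]{CDFF} R. Calderbank, I. Daubechies, D. Freeman and N. Freeman, \emph{Stable phase retrieval for infinite dimensional subspaces of $L_2(\mathbb{R})$}, arXiv:2203.03135.

\bibitem[CPT]{CPT} M. Christ, B. Pineau and M. A. Taylor, \emph{Examples of H\"older-stable phase retrieval}, arXiv:2205.00187.

\bibitem[FM]{FM} M. Fickus and D. G. Mixon, \emph{Numerically erasure-robust frames}, arXiv:1202.4525.

\bibitem[FOPT]{FOPT} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, \emph{Stable phase retrieval in function spaces}, Math. Ann. \textbf{390} (2024). Numbering follows arXiv:2210.05114.

\bibitem[HMW]{HMW} T. Heinosaari, L. Mazzarella and M. M. Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. \textbf{318} (2013), 355--374.

\bibitem[Ka]{Ka} B. S. Kashin, \emph{On an isometric operator in $L^2(0,1)$}, C. R. Acad. Bulgare Sci. \textbf{38} (1985).

\bibitem[Kr]{Kr} J.-L. Krivine, \emph{Sur un th\'eor\`eme de Kashin}, S\'eminaire d'Analyse Fonctionnelle 1983/1984, Publ. Math. Univ. Paris VII.

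\bibitem[Th]{Th} G. Thakur, \emph{Reconstruction of bandlimited functions from unsigned samples}, J. Fourier Anal. Appl. \textbf{17} (2011), 720--732.

\end{thebibliography}

\end{document}
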